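\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Pno}{\Pr\{\mathtt{no}\}}
\newcommand{\Pmaybe}{\Pr\{\mathtt{maybe}\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Quantum Compression for Similarity Queries: Gains for Hamming Distance and the Gaussian Identification Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity query asks whether a stored sequence lies within distance $D$ of a query sequence. It must be answered from a short signature, without false negatives. We show that, for independent memoryless data and queries, quantum resources can lower the least signature rate at which such queries are answered reliably.

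For finite alphabets we give single-letter upper and lower bounds on the entanglement-assisted rate. They meet for Hamming distance when data and query have the same letter distribution and no letter is too likely. The rate is then $\min_b \kl(b+D\|b)$, where $\kl$ is the binary divergence, and the condition is that every letter has probability at most $b(1-b)$ at the minimizing $b$. In this range the rate is strictly below the classical one for all but finitely many $D$. Without entanglement, for uniform data on at least seven letters and an interval of thresholds, storing one quantum state per letter beats every classical code. For a specially chosen distance the saving is exponential.

For standard Gaussian sequences under quadratic distance we prove a converse at every blocklength. It shows that neither quantum memory nor entanglement lowers the identification rate $\log\frac{2}{2-D}$.
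\end{abstract}

\section{Introduction}

Large databases are often searched for entries that resemble a given sequence. To make the search cheap, one keeps a short signature of each entry and reads the entry only when its signature cannot rule out a match. A false alarm costs one extra lookup. A missed match is never discovered, so false negatives are forbidden. The least signature rate at which almost all unrelated entries are ruled out is the \emph{identification rate}.

The problem goes back to Ahlswede, Yang and Zhang \cite{AYZ}. Ingber and Weissman \cite{IW} gave a computable formula for the identification rate over finite alphabets. Ingber, Courtade and Weissman \cite{ICW} found the rate and the error exponent for Gaussian data under quadratic distance. Steiner, Dempfle, Ingber and Weissman \cite{SDIW} added finite blocklength bounds and an implementable scheme for that case. In all of this work the signature is a bit string. It cuts the source space into cells, and the converses show that many queries lie close to a typical cell.

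Do these limits survive if the signature is a quantum state, or if the encoder shares entanglement with the party that answers the queries? The limits of ordinary lossy compression do, by Holevo's bound, because a reconstruction is the outcome of a single measurement. That argument fails here, since each query may use its own measurement. Quantum gains are known for fingerprinting \cite{BCWW,SWS} and for one-way communication complexity \cite{GKKRW}. Entanglement also improves some asymptotic zero-error rates \cite{LMMOR,BBLPS}, on specially constructed graphs. We know of no earlier study of the identification rate with quantum resources.

Our main result concerns Hamming distance, with data and query drawn independently and i.i.d.\ from one distribution $P$. Let $b_D$ minimize $\kl(b+D\|b)$ over $b$. If $\max_xP(x)\le b_D(1-b_D)$, then the entanglement-assisted identification rate is exactly
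\[
 \kl(b_D+D\,\|\,b_D).
\]
This is strictly less than the classical rate unless some set of letters has probability exactly $b_D$. For uniform data on $20$ letters, the condition covers $0<D\le0.947$ out of the nontrivial range $0<D<0.95$. The result follows from upper and lower bounds that hold for all finite alphabets and distances.

Entanglement is not always needed for a gain. For uniform data on $q\ge7$ letters and an interval of Hamming thresholds, a letter-by-letter quantum signature needs fewer qubits than the best classical signature needs bits. In contrast, for the standard Gaussian model of \cite{SDIW}, we prove that neither resource changes the identification rate.

The converses replace the distance from a query to a cell by a Hermitian operator, built from the spans of the signatures near the query. On a discrete alphabet the increments of this operator need not commute, which leaves room for a gain. In Euclidean space its partial derivatives commute almost everywhere, which is the key to the Gaussian result.

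The remaining subsections fix definitions and notation. Section~\ref{sec:ach} gives the entanglement-assisted scheme. Section~\ref{sec:conv} contains the converses and the exact rates. Section~\ref{sec:prac} treats schemes without entanglement, and Section~\ref{sec:concl} lists what remains open. Most proofs are in the appendices.

\subsection{Problem Setting}

Logarithms are natural. The data $\bX$ and the query $\bY$ are independent sequences of length $n$, with i.i.d.\ letters of laws $P$ and $Q$. For a function $d(x,y)\ge0$ on pairs of letters, put $d(\bx,\by)=\frac1n\sum_i d(x_i,y_i)$. Given $D>0$, we call $\bx$ and $\by$ \emph{similar} if $d(\bx,\by)\le D$. We use standard facts of quantum information theory from \cite{Wilde}. The von Neumann entropy is denoted by $S$ and the identity operator by $\Id$.

\begin{defn}
An \emph{identification system} consists of density operators $\rho_\bx$ and operators $0\le T_\by\le\Id$ on a finite-dimensional Hilbert space, depending measurably on $\bx$ and $\by$. It answers $\mathtt{no}$ with probability $\tr\rho_\bx T_\by$ and $\mathtt{maybe}$ otherwise. It is \emph{$D$-admissible} if $\tr\rho_\bx T_\by=0$ for all similar $\bx,\by$.
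\end{defn}

The state $\rho_\bx$ describes everything that the answering party holds. Admissibility means that $T_\by$ vanishes on $\supp\rho_\bx$ for every $\bx$ similar to $\by$. We write $\Pno=1-\Pmaybe=\E\tr\rho_\bX T_\bY$.

\begin{defn}
A system has rate $R$
\begin{itemize}
\item in the \emph{classical} model (c), if each $\rho_\bx$ is one of at most $e^{nR}$ orthogonal pure states;
\item in the \emph{quantum memory} model (q), if the Hilbert space has dimension at most $e^{nR}$;
\item in the \emph{entanglement-assisted} model (e), if it arises as follows. The two parties share a finite-dimensional state that does not depend on $\bx$. The encoder applies to its half a measurement that depends on $\bx$ and has $M\le e^{nR}$ outcomes. The outcome is the signature, and $\rho_\bx$ is the joint state of the signature and the other half;
\item in the \emph{information} model (i), if $S(\E\rho_\bX)-\E S(\rho_\bX)\le nR$.
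\end{itemize}
\end{defn}

As usual, the shared state in (e) is free. Model (i) charges only for what the signature reveals about the data.

\begin{defn}
In each model, the \emph{identification rate} is the infimum of all $R$ for which there are $D$-admissible systems of rate $R$ with $\Pmaybe\to0$ as $n\to\infty$. The four rates are denoted by $R^{\rm c}(D)$, $R^{\rm q}(D)$, $R^{\rm e}(D)$ and $R^{\rm i}(D)$.
\end{defn}

These rates satisfy
\begin{equation}\label{eq:order}
 R^{\rm i}\le R^{\rm q}\le R^{\rm c},\qquad R^{\rm i}\le R^{\rm e}\le R^{\rm c}.
\end{equation}
Only $R^{\rm i}\le R^{\rm e}$ needs comment. If $\sigma$ is the answering party's marginal of the shared state, then $\rho_\bx\le\Id_M\otimes\sigma$. Hence the relative entropy of $\rho_\bx$ with respect to $M^{-1}\Id_M\otimes\sigma$ is at most $\log M$, and its average bounds the information.

\subsection{Operator Basics}

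For a Hermitian operator $H$, let $[H\le t]$ be the span of the eigenvectors with eigenvalue at most $t$. Every nondecreasing, right-continuous family of subspaces that runs from $\{0\}$ to the whole space arises in this way from a unique $H$. Olson's \emph{spectral order} \cite{Olson} is
\[
 G\preceq H\quad\Longleftrightarrow\quad [H\le t]\subseteq[G\le t]\ \text{ for all }t .
\]
Integrating the difference of the two spectral projections over $t$ shows that $G\preceq H$ implies $G\le H$. If $G_1,\dots,G_n$ act on different tensor factors, expanding in eigenvectors gives
\begin{equation}\label{eq:tensor}
 u_i\in[G_i\le t_i]\ \text{ for all }i\quad\Longrightarrow\quad
 \textstyle\bigotimes_i u_i\in\big[\sum_iG_i\le\sum_it_i\big].
\end{equation}
Applying this to products of eigenvectors of operators $H_i\succeq G_i$ yields $\sum_iG_i\preceq\sum_iH_i$.

For finite alphabets, an \emph{ensemble} $\rho=(\rho_x)$ assigns to each data letter a density operator on one finite-dimensional space. Its average is $\bar\rho=\E\rho_X$, and its Holevo information is $\chi(\rho)=S(\bar\rho)-\E S(\rho_X)$. We define its \emph{transport value} as
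\begin{equation}\label{eq:W}
 W(\rho)=\sup\big\{\E\tr\bar\rho\,G_Y-\E\tr\rho_XH_X\ :\ G_y\preceq H_x+d(x,y)\Id\ \text{ for all }x,y\big\}.
\end{equation}
Given ensembles $\rho^u$ and probabilities $p_u$, the direct sum $\bigoplus_up_u\rho^u_x$ has Holevo information $\sum_up_u\chi(\rho^u)$ and transport value at least $\sum_up_uW(\rho^u)$.

A diagonal ensemble is a classical channel from $X$ to a variable $U$. Let $C(P',Q)$ be the least expected value of $d$ over couplings of $P'$ and $Q$. Taking diagonal entries in $G_y\le H_x+d(x,y)\Id$ shows that
\begin{equation}\label{eq:diag}
 W(\rho)\le\E\,C(P_{X|U},Q)\qquad\text{for diagonal }\rho .
\end{equation}
The classical formula of \cite{IW} is $R^{\rm c}(D)=\min\{I(X;U):\E\,C(P_{X|U},Q)\ge D\}$ for $D<\E d(X,Y)$.

\subsection{The Optimal Pinsker Function}\label{sec:L}

Let $\kl(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Put $L(0)=0$ and
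\[
 L(D)=\min_{0<b\le1-D}\kl(b+D\|b),\qquad 0<D<1 .
\]
This is Vajda's sharp form of Pinsker's inequality; see \cite{FHT}. We recall what we need. For $\lambda>0$, the variational formula for divergence gives
\begin{equation}\label{eq:psi}
 \kl(a\|b)\ge\lambda(a-b)-\psi_\lambda(b),\qquad
 \psi_\lambda(b)=\log\big(1+b(e^\lambda-1)\big)-\lambda b ,
\end{equation}
with equality when $\lambda=\log\frac{a(1-b)}{b(1-a)}$. The function $\psi_\lambda$ is strictly concave. Its maximizer $\beta(\lambda)=1/\lambda-1/(e^\lambda-1)$ decreases strictly from $1/2$ to $0$.

The function $b\mapsto\kl(b+D\|b)$ is strictly convex and has an interior minimizer $b_D$. Setting its derivative to zero gives
\begin{equation}\label{eq:param}
 b_D=\beta(\lambda),\qquad L(D)=\lambda D-\psi_\lambda(b_D),\qquad\text{where }\lambda=\frac{D}{b_D(1-b_D)} .
\end{equation}
In particular $b_D$ determines $\lambda$ and hence $D$. The continuous map $D\mapsto b_D$ is therefore one-to-one, and it decreases from $1/2$ to $0$.

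\section{Achievability}\label{sec:ach}

\subsection{The Entanglement-Assisted Scheme}

Take operators that are feasible in \eqref{eq:W}, and put $H_\bx=\sum_iH_{x_i}$ and $G_\by=\sum_iG_{y_i}$ on the $n$-fold tensor product. Suppose that the answering party holds a state supported on $[H_\bx\le t]$. By \eqref{eq:tensor}, measuring $G_\by$ returns at most $t+n\,d(\bx,\by)$ with probability one. An outcome above $t+nD$ therefore certifies that the sequences are not similar.

The encoder produces such a state by the rejection method of remote state preparation \cite{RSP}. It tries one shared entangled pair after another and reports the index of the first success.

\begin{theorem}[Achievability]\label{thm:ach}
Let the alphabets be finite, and let $\rho$ be an ensemble with $W(\rho)>D$. Then $R^{\rm i}(D)\le\chi(\rho)$. If moreover $\bar\rho$ is maximally mixed, then $R^{\rm e}(D)\le\chi(\rho)$.
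\end{theorem}

\textit{Proof:} See Appendix~\ref{app:ach}.\hfill$\blacksquare$

\subsection{Ensembles for Hamming Distance}

Let $P=Q$, and let $d(x,y)$ be $0$ for $x=y$ and $1$ otherwise. We call orthogonal projections $\Pi_x$ on $\mathbb C^m$ \emph{$b$-balanced} if each has rank $bm$ and $\sum_xP(x)\Pi_x=b\Id$. Given such projections and $b<a\le1$, put
\[
 \rho_x=\frac{a}{bm}\Pi_x+\frac{1-a}{(1-b)m}(\Id-\Pi_x),\qquad H_x=G_x=\Id-\Pi_x .
\]
Then $\bar\rho=\Id/m$ and $\chi(\rho)=\kl(a\|b)$. The operators are feasible because $G_y\preceq\Id\preceq H_x+\Id$, and they give $W(\rho)\ge a-b$. Letting $a$ decrease to $b+D$ in Theorem~\ref{thm:ach}, we get
\begin{equation}\label{eq:hamach}
 R^{\rm e}(D)\le\kl(b+D\|b)\qquad\text{if $b$-balanced projections exist and }b+D<1 .
\end{equation}

If the projections commute, then $b$ must be the probability of a set of letters. Without commutativity this restriction disappears.

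\begin{prop}\label{prop:bal}
Let $0<b<1$, let $bm$ be an integer, and suppose that $\max_xP(x)\le b(1-b)$. Then $b$-balanced projections exist on $\mathbb C^m$.
\end{prop}

\textit{Proof:} See Appendix~\ref{app:bal}.\hfill$\blacksquare$

For uniform $P$, this range of $b$ is the interval found by Kruglyak, Rabanovich and Samoilenko \cite{KRS} in their study of sums of projections. Our proof for general weights minimizes a frame potential, a method used for such problems by Casazza and Fickus \cite{CF}.

\section{Converse}\label{sec:conv}

\subsection{A Lower Bound for Finite Alphabets}

We move from the data to the query one coordinate at a time and charge each step to one term of the entropy chain rule. This accounting is familiar from Marton's transportation inequality \cite{Marton} and from Nayak's bound on random access codes \cite{Nayak}. Here it is applied to operators built from spans of signatures.

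\begin{theorem}[Finite Blocklength Converse]\label{thm:conv}
Let the alphabets be finite. For every $n$ and every $D$-admissible system of rate $R$, in any of the four models, there is an ensemble $\rho$ with
\[
 \chi(\rho)\le R\qquad\text{and}\qquad W(\rho)\ge D\Pno .
\]
For a classical system the ensemble can be taken diagonal. Moreover, for $0<D<\E d(X,Y)$,
\begin{equation}\label{eq:general}
 \inf_{W(\rho)>D}\chi(\rho)\;=\;R^{\rm i}(D)\;\le\;R^{\rm e}(D)\;\le\inf_{\substack{W(\rho)>D\\ \bar\rho\text{ maximally mixed}}}\chi(\rho).
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:conv}.\hfill$\blacksquare$

For Hamming distance, the two ends of \eqref{eq:general} agree under the condition of Proposition~\ref{prop:bal}.

\begin{theorem}[Entanglement-Assisted Rate for Hamming Distance]\label{thm:ham}
Let $P=Q$ on a finite alphabet, let $d$ be the Hamming distance, and let $0<D<1$.
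\begin{enumerate}
\item At every blocklength and in each of the four models, a $D$-admissible system of rate $R$ satisfies $R\ge L(D\Pno)$.
\item If $\max_xP(x)\le b_D(1-b_D)$, then $R^{\rm e}(D)=L(D)$.
\item For every $\lambda>0$,
\begin{equation}\label{eq:class}
 R^{\rm c}(D)\ge\lambda D-\max_A\psi_\lambda(P(A)),
\end{equation}
where $A$ ranges over sets of letters. In particular, $R^{\rm c}(D)>L(D)$ unless $b_D=P(A)$ for some $A$, which happens for only finitely many $D$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:ham}.\hfill$\blacksquare$

\smallskip
\noindent\textit{Remark 1:} Small alphabets can also gain. Three lines at equal angles in the plane are $\frac12$-balanced for uniform ternary data. Then \eqref{eq:hamach} and Pinsker's inequality give $R^{\rm e}(D)=2D^2+O(D^4)$. Taking $\lambda=9D/2$ in \eqref{eq:class} gives $R^{\rm c}(D)\ge\frac94D^2-O(D^3)$. So entanglement saves at least a ninth of the rate as $D\to0$. For four equiprobable letters, the axes of a regular tetrahedron are $\frac13$-balanced. Hence $R^{\rm e}(D)=L(D)<R^{\rm c}(D)$ at the threshold with $b_D=\frac13$.

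\subsection{Gaussian Sequences}

Now let $P=Q=N(0,1)$ and $d(x,y)=(x-y)^2$. Here $R^{\rm c}(D)=\log\frac2{2-D}$ for $0<D<2$ \cite[Corollary~1]{ICW}. The converses of \cite{ICW,SDIW} apply the spherical isoperimetric inequality to each cell. A quantum signature has no cells, so we work with an operator-valued distance function $\Delta$.

It is not enough that $\Delta$ is $1$-Lipschitz in operator norm. For anticommuting Hermitian unitaries $\Gamma_i$, the function $\sum_iy_i\Gamma_i$ is $1$-Lipschitz, yet its squared partial derivatives add up to $n\Id$. The spectral order excludes this behavior.

\begin{prop}\label{prop:eik}
Let $\Delta$ map $\mathbb R^n$ to Hermitian matrices, with $\Delta(\by')\preceq\Delta(\by)+\|\by-\by'\|\,\Id$ for all $\by,\by'$. Then $\Delta$ is Lipschitz. Almost everywhere, its partial derivatives commute and satisfy $\sum_i(\partial_i\Delta)^2\le\Id$.
\end{prop}

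We also need a matrix-valued transportation inequality. Bounds of this type are known \cite{JZ,HT}. We prove the version we need by adapting the stochastic argument of \cite{Lehec}.

\begin{prop}\label{prop:t1}
Let $\bZ$ be standard Gaussian in $\mathbb R^n$. Let $\omega$ be a bounded measurable function with positive semidefinite values, whose mean $\bar\omega=\E\omega(\bZ)$ has trace one. Let $F$ be a bounded Lipschitz function with Hermitian values and $\sum_i(\partial_iF)^2\le\Id$ almost everywhere. Then
\[
 \big|\E\tr\bar\omega F(\bZ)-\E\tr\omega(\bZ)F(\bZ)\big|\le\sqrt{2\Ent(\omega)},
\]
where $\Ent(\omega)=\E\tr\omega(\bZ)\log\omega(\bZ)-\tr\bar\omega\log\bar\omega$.
\end{prop}

\textit{Proofs:} See Appendix~\ref{app:tools}.\hfill$\blacksquare$

\begin{theorem}[Gaussian Converse]\label{thm:gauss}
Let data and query be independent standard Gaussian vectors, with quadratic distance. At every blocklength and in each of the four models, a $D$-admissible system of rate $R$ satisfies
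\[
 \Pmaybe\ge1-\frac{2(1-e^{-R})}{D}.
\]
Consequently, all four identification rates equal $\log\frac2{2-D}$ for $0<D<2$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:gauss}.\hfill$\blacksquare$

\smallskip
\noindent\textit{Remark 2:} The Gaussian assumption matters. On the vertices of a unit equilateral triangle, squared Euclidean distance is the ternary Hamming distance, and Remark~1 applies.

\subsection{Numerical Evaluation}

Since $b_D$ decreases from $1/2$, the condition in part 2 of Theorem~\ref{thm:ham} holds on an initial interval of thresholds whenever $\max_xP(x)<1/4$. For uniform data on $q$ letters, this interval contains $(0,0.61]$ for $q=5$ and $(0,0.947]$ for $q=20$. The table evaluates \eqref{eq:param} and \eqref{eq:class} for uniform data, in nats and rounded. Its first row is the tetrahedral example of Remark~1.

\begin{center}
\begin{tabular}{ccccc}
\hline
$q$ & $\lambda$ & $D$ & $R^{\rm e}(D)$ & lower bound on $R^{\rm c}(D)$\\
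\hline
4 & 2.149 & 0.478 & 0.483 & 0.500\\
5 & 3 & 0.606 & 0.811 & 0.845\\
20 & 14 & 0.9286 & 2.639 & 2.695\\
\hline
\end{tabular}
\end{center}

\section{Letter-by-Letter Schemes Without Entanglement}\label{sec:prac}

The scheme of Section~\ref{sec:ach} shortens the signature but consumes a large shared state. The schemes below use product states and single-letter measurements only.

\begin{prop}\label{prop:prod}
Let the alphabets be finite. Let $v_x\in\mathbb C^m$ be unit vectors and $G_y$ Hermitian operators with $v_x\in[G_y\le d(x,y)]$ for all $x,y$. Store $\bigotimes_iv_{x_i}$, measure $G_{y_i}$ on the $i$th factor, and answer $\mathtt{no}$ if the outcomes sum to more than $nD$. This system is $D$-admissible, and $R^{\rm q}(D)\le\log m$ for $D<\E\langle v_X,G_Yv_X\rangle$.
\end{prop}

\textit{Proof:} The $i$th outcome never exceeds $d(x_i,y_i)$. For random data and query, the outcomes are i.i.d.\ with mean $\E\langle v_X,G_Yv_X\rangle$.\hfill$\blacksquare$

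\subsection{Hamming Distance}

For the alphabet $\{0,\dots,q-1\}$ and $2\le m\le q$, take
\[
 v_x=m^{-1/2}\big(e^{2\pi\mathrm{i}jx/q}\big)_{j=0}^{m-1},\qquad G_y=\Id-v_yv_y^* .
\]
Each letter is thus replaced by a fingerprint from a tight frame; compare \cite{SWS}. For uniform letters $\E v_Xv_X^*=\Id/m$, so at every blocklength
\begin{equation}\label{eq:bin}
 \Pmaybe=\Pr\big\{\mathrm{Binomial}(n,1-1/m)\le nD\big\}.
\end{equation}

\begin{theorem}[A Gain in Memory]\label{thm:mem}
Let $P=Q$ be uniform on $q\ge7$ letters, let $d$ be the Hamming distance, and put $m=\lceil2q/3\rceil$. Then
\[
 R^{\rm q}(D)\le\log m<R^{\rm c}(D)
\]
for all $D$ in a nonempty open interval with right endpoint $1-1/m$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:mem}.\hfill$\blacksquare$

\smallskip
\noindent\textit{Remark 3:} Near this endpoint the scheme is almost optimal. Taking $\lambda=m$ in \eqref{eq:psi} gives $L(1-1/m)\ge\log m-m/(e^m-1)$. By Theorem~\ref{thm:ham}, as $D$ increases to $1-1/m$, no system in any of the four models saves more than a further $m/(e^m-1)$ nats per letter.

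\subsection{An Exponential Gain}

The gains above are modest. They can be very large for other distances, as we show using the hidden matching problem of Gavinsky et al.\ \cite{GKKRW}.

Let $m$ be a multiple of $4$. A data letter $x$ is uniform on $\{\pm1\}^m$. A query letter $y$ consists of $m/4$ disjoint pairs $\{j,k\}\subset\{1,\dots,m\}$ and a sign $s_{jk}$ for each pair, all chosen uniformly. Put $d(x,y)=0$ if $x_jx_k=s_{jk}$ for every pair, and $d(x,y)=1$ otherwise.

\begin{theorem}[Exponential Separation]\label{thm:exp}
For these sources and this distance, $R^{\rm q}(1/8)\le\log m$, while $R^{\rm c}(1/8)=\Omega(\sqrt m)$ as $m\to\infty$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:mem}.\hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}

The identification rate depends on whether signatures are classical, although the data, the query and the answer all are. For Hamming distance with $P=Q$, we found the entanglement-assisted rate whenever $\max_xP(x)\le b_D(1-b_D)$. For standard Gaussian sequences under quadratic distance, the classical rate remains optimal with quantum memory or entanglement.

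Several questions remain. We have not determined $R^{\rm e}$ when the two ends of \eqref{eq:general} are not known to agree, and this includes most Hamming thresholds outside the stated range. The exact value of $R^{\rm q}$ for the Hamming sources above is also open. Finally, our converses keep $\Pmaybe$ away from zero below the identification rate, but do not show that it tends to one. Nor do they decide whether quantum resources can improve the Gaussian error exponent of \cite{ICW}.

\appendices

\section{}\label{app:ach}

\textit{Proof of Theorem~\ref{thm:ach}:} Let the ensemble act on $\mathbb C^m$. Choose feasible operators in \eqref{eq:W} such that $g=\E\tr\bar\rho G_Y$ and $h=\E\tr\rho_XH_X$ satisfy $g-h>D$. Fix $0<\delta<g-h-D$ and put $\tau_\bx=\bigotimes_i\rho_{x_i}$.

Let $\Lambda_\bx$ be the projection onto $[H_\bx\le n(h+\delta)]$. Let $T_\by$ be the projection onto the orthogonal complement of $[G_\by\le n(h+\delta+D)]$. Since $G_\by\preceq H_\bx+n\,d(\bx,\by)\Id$,
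\begin{equation}\label{eq:orth}
 T_\by\Lambda_\bx=0\qquad\text{for all similar }\bx,\by .
\end{equation}
Measuring $H_\bX$ in the state $\tau_\bX$ yields a sum of $n$ i.i.d.\ variables with mean $h$. Measuring $G_\bY$ instead yields such a sum with mean $g$. Hence $\E\tr\tau_\bX\Lambda_\bX\to1$ and $\E\tr\tau_\bX T_\bY\to1$. The gentle measurement lemma then gives
\begin{equation}\label{eq:gentle}
 \E\|\tau_\bX-\Lambda_\bX\tau_\bX\Lambda_\bX\|_1\le2\sqrt{1-\E\tr\tau_\bX\Lambda_\bX}\to0 .
\end{equation}

For the information model, use the state $\Lambda_\bx\tau_\bx\Lambda_\bx$ and put the missing weight on one extra dimension, on which $T_\by$ is zero. This system is admissible by \eqref{eq:orth}, and $\Pno\to1$ by \eqref{eq:gentle}. The dimension is $m^n+1$, so Fannes' inequality and \eqref{eq:gentle} show that the information is $n\chi(\rho)+o(n)$.

Now suppose that $\bar\rho=\Id/m$, and put $K=e^{n(\chi(\rho)+\delta)}$. Obtain $\tau'_\bx$ from $\tau_\bx$ by setting all eigenvalues above $Km^{-n}$ to zero. Since $\E S(\rho_X)=\log m-\chi(\rho)$, the law of large numbers for the logarithm of the eigenvalue gives $\E\tr\tau'_\bX\to1$. Thus $\omega_\bx=\Lambda_\bx\tau'_\bx\Lambda_\bx$ satisfies
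\[
 0\le\omega_\bx\le Km^{-n}\Id,\qquad \E\|\omega_\bX-\tau_\bX\|_1\to0 .
\]

The parties share $J=\lceil nK\rceil$ maximally entangled pairs of local dimension $m^n$. On its half of each pair, the encoder performs a two-outcome measurement whose success effect is the transpose of $m^n\omega_\bx/K$. Success has probability $\tr\omega_\bx/K$ and leaves the other half in the state $\omega_\bx/\tr\omega_\bx$. The signature is the index of the first success, or $0$ if there is none. On signature $0$ the answer is $\mathtt{maybe}$. Otherwise $T_\by$ is measured on the indicated half.

This system is admissible by \eqref{eq:orth}. With probability tending to one, $\tr\omega_\bX\ge1/2$, and then all $J$ trials fail with probability at most $e^{-n/2}$. Therefore $\Pno\ge\E\tr\omega_\bX T_\bY-o(1)\to1$. The rate $\frac1n\log(J+1)$ tends to $\chi(\rho)+\delta$, and $\delta$ is arbitrarily small.

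\section{}\label{app:bal}

\textit{Proof of Proposition~\ref{prop:bal}:} We may discard letters of probability zero. Write $K=\sum_xP(x)\Pi_x$. By compactness, choose projections of rank $bm$ that minimize $\tr K^2$. Conjugating one $\Pi_x$ by $e^{tZ}$, with $Z$ skew-Hermitian, gives $\tr Z[\Pi_x,K]=0$. So every $\Pi_x$ commutes with $K$.

Suppose that $K\ne b\Id$. Since $\tr K=bm$, the largest eigenvalue $\kappa$ exceeds $b$. Its eigenspace $U$ has dimension $sm$ with $0<s<1$. Let $V_x$ be the range of $\Pi_x$, and define $e_x$ by $\dim(V_x\cap U)=(sb+e_x)m$. Commutativity gives
\[
 \dim(V_x^\perp\cap U^\perp)=\big((1-s)(1-b)+e_x\big)m .
\]
Taking the trace of $K$ on $U$ shows that $\bar e=\sum_xP(x)e_x=(\kappa-b)s>0$.

Let $\mathcal L_x$ be the space of linear maps from $V_x\cap U$ to $V_x^\perp\cap U^\perp$, extended by zero. Its dimension is $m^2g(e_x)$, where
\[
 g(e)=(sb+e)\big((1-s)(1-b)+e\big).
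\]
The function $g$ is convex, and it is strictly increasing for $e\ge0$. Since $g(e_x)\ge0$ and $P(x)\le b(1-b)$,
\[
 b(1-b)\sum_xg(e_x)\ge\sum_xP(x)g(e_x)\ge g(\bar e)>g(0)=b(1-b)\,s(1-s).
\]
So $\sum_x\dim\mathcal L_x$ exceeds $m^2s(1-s)$, the dimension of the space of all maps from $U$ to $U^\perp$. Hence there are $A_x\in\mathcal L_x$, not all zero, with $\sum_xP(x)A_x=0$.

Conjugate each $\Pi_x$ by $\exp(t(A_x-A_x^*))$. As $A_x\Pi_x=A_x$ and $\Pi_xA_x=0$, the result is
\[
 \Pi_x+t(A_x+A_x^*)+t^2(A_xA_x^*-A_x^*A_x)+O(t^3).
\]
The first-order terms cancel in the weighted sum. Thus $\tr K^2$ changes by
\[
 2t^2\sum_xP(x)\tr K(A_xA_x^*-A_x^*A_x)+O(t^3).
\]
The operators $A_x^*A_x$ and $A_xA_x^*$ have equal traces. The first is supported on $U$, where $K=\kappa$. The second is supported on $U^\perp$, where $K<\kappa$. The change is therefore negative for small $t\ne0$, contradicting minimality.

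\section{}\label{app:conv}

\textit{Proof of Theorem~\ref{thm:conv}:} For $0\le k\le n$, define a Hermitian operator $F_k(y_{\le k},x_{>k})$ through its spectral subspaces. For $t<nD$, let
\[
 [F_k(y_{\le k},x_{>k})\le t]=\operatorname{span}\Big\{\supp\rho_{\bx'}\ :\ x'_{>k}=x_{>k},\ \sum_{i\le k}d(x_i',y_i)\le t\Big\}.
\]
For $t\ge nD$, let it be the whole space. These operators are positive semidefinite, and the definition gives
\begin{equation}\label{eq:step}
 F_k(y_{\le k},x_{>k})\preceq F_{k-1}(y_{<k},x_{\ge k})+d(x_k,y_k)\Id .
\end{equation}
Also $F_0(\bx)\rho_\bx=0$. By admissibility, $T_\by$ vanishes on $[F_n(\by)\le t]$ for all $t<nD$. Hence $F_n(\by)\ge nD\,T_\by$.

Write $\rho[x_{>k}]=\E[\rho_\bX\mid X_{>k}=x_{>k}]$ and $\Phi_k=\E\tr\rho[X_{>k}]\,F_k(Y_{\le k},X_{>k})$. We have shown that $\Phi_0=0$ and $\Phi_n\ge nD\Pno$. For $u=(k,y_{<k},x_{>k})$, put
\[
 \rho^u_x=\rho[x,x_{>k}],\qquad H^u_x=F_{k-1}(y_{<k},x,x_{>k}),\qquad G^u_y=F_k(y_{<k},y,x_{>k}).
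\]
The average of $\rho^u$ is $\rho[x_{>k}]$, and the operators are feasible by \eqref{eq:step}. Averaging over $(Y_{<k},X_{>k})$ for fixed $k$ gives
\[
 \E W(\rho^u)\ge\Phi_k-\Phi_{k-1},\qquad
 \E\chi(\rho^u)=\E S(\rho[X_{>k}])-\E S(\rho[X_{\ge k}]).
\]
Both right-hand sides telescope. Their sums over $k$ are at least $nD\Pno$ and at most $nR$, respectively. The required ensemble is the direct sum over $u$, with $k$ uniform on $\{1,\dots,n\}$. It is diagonal if all $\rho_\bx$ are.

It remains to prove \eqref{eq:general}. The ensemble $\rho_x=|x\rangle\langle x|$ has finite Holevo information and transport value at least $\E d(X,Y)$. To see this, take $G_y=\sum_xd(x,y)|x\rangle\langle x|$ and $H_x=(\max d)(\Id-|x\rangle\langle x|)$. Form the direct sum of this ensemble, with weight $\varepsilon$, and the one constructed above. If $\Pno\to1$ and $D<\E d(X,Y)$, then for large $n$ the result has $W>D$ and $\chi\le R+O(\varepsilon)$. Letting $\varepsilon\to0$ shows that the first infimum in \eqref{eq:general} is at most $R^{\rm i}(D)$. Theorem~\ref{thm:ach} and \eqref{eq:order} give the rest.

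\section{}\label{app:ham}

\textit{Proof of Theorem~\ref{thm:ham}:} 1) Let $H_x,G_y$ be feasible in \eqref{eq:W}. Define $H_*$ and $G'_y$ by sums of subspaces:
\[
 [H_*\le t]=\sum_x[H_x\le t],\qquad [G'_y\le t]=[H_y\le t]+[H_*\le t-1].
\]
Then $G_y\preceq G'_y\preceq H_y$ and $H_*\preceq G'_y\preceq H_*+\Id$. So $N_x=H_*+\Id-G'_x$ satisfies $0\le N_x\le\Id$. Since $P=Q$ and $\E\rho_X=\bar\rho$,
\[
 \E\tr\bar\rho\,G_Y-\E\tr\rho_XH_X\le\E\tr(\bar\rho-\rho_X)G'_X=\E\tr(\rho_X-\bar\rho)N_X .
\]
Now $\chi(\rho)$ is the average relative entropy of $\rho_X$ with respect to $\bar\rho$. Data processing and \eqref{eq:psi} give
\[
 \chi(\rho)\ge\E\kl\big(\tr\rho_XN_X\,\|\,\tr\bar\rho N_X\big)\ge\lambda\,\E\tr(\rho_X-\bar\rho)N_X-\max_b\psi_\lambda(b).
\]
Hence $\chi(\rho)\ge\lambda W(\rho)-\max_b\psi_\lambda(b)$ for every ensemble and every $\lambda>0$. Apply this to the ensemble of Theorem~\ref{thm:conv}, choosing $\lambda$ by \eqref{eq:param} for the threshold $D\Pno$. The case $\Pno=0$ is trivial.

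2) Part 1 and the continuity of $L$ give $R^{\rm e}(D)\ge L(D)$. For the reverse inequality, let rational numbers $b$ decrease to $b_D$, with $b<\min(1/2,1-D)$. Then $b(1-b)\ge b_D(1-b_D)\ge\max_xP(x)$. Proposition~\ref{prop:bal} and \eqref{eq:hamach} give $R^{\rm e}(D)\le\kl(b+D\|b)$, which tends to $L(D)$.

3) For a classical system, Theorem~\ref{thm:conv} and \eqref{eq:diag} provide $U$ with $I(X;U)\le R$ and $\E\,C(P_{X|U},P)\ge D\Pno$. For Hamming distance, $C$ is total variation. So $C(P_{X|U},P)=P_{X|U}(A_U)-P(A_U)$ for some set $A_U$. Data processing and \eqref{eq:psi} give
\[
 R\ge\E\kl\big(P_{X|U}(A_U)\,\|\,P(A_U)\big)\ge\lambda D\Pno-\max_A\psi_\lambda(P(A)),
\]
which proves \eqref{eq:class}. With $\lambda$ as in \eqref{eq:param}, $b_D$ is the unique maximizer of $\psi_\lambda$. The bound \eqref{eq:class} therefore exceeds $L(D)$ unless $b_D=P(A)$ for some $A$. There are finitely many sets $A$, and $D\mapsto b_D$ is one-to-one.

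\section{}\label{app:tools}

\textit{Proof of Proposition~\ref{prop:eik}:} The spectral order implies the usual one. So $\Delta$ is $1$-Lipschitz in operator norm, and its ordered eigenvalues $\mu_1\le\mu_2\le\cdots$ are $1$-Lipschitz functions. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set. Hence, at almost every $\by$, all $\mu_k$ are differentiable, and $\mu_k(\by)=\mu_l(\by)$ implies $\nabla\mu_k(\by)=\nabla\mu_l(\by)$.

Fix such a point. Let $r_j$ be the distinct eigenvalues of $\Delta(\by)$ and $E_j$ their spectral projections. Let $\mathbf g_j$ be the common gradient of those $\mu_k$ that equal $r_j$ at $\by$, so that $\|\mathbf g_j\|\le1$. Put $\varepsilon=\|\by'-\by\|$. If $2\varepsilon$ is smaller than every gap between the $r_j$, then
\[
 [\Delta(\by)\le r_j]\subseteq[\Delta(\by')\le r_j+\varepsilon]\subseteq[\Delta(\by)\le r_j+2\varepsilon]=[\Delta(\by)\le r_j].
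\]
These subspaces are therefore equal. It follows that $\Delta(\by')$ commutes with each $E_j$. Its eigenvalues on the range of $E_j$ are the $\mu_k(\by')$ with $\mu_k(\by)=r_j$. Thus
\[
 \Delta(\by')=\sum_j\big(r_j+\langle\mathbf g_j,\by'-\by\rangle\big)E_j+o(\varepsilon).
\]
The partial derivatives at $\by$ are linear combinations of the $E_j$, and $\sum_i(\partial_i\Delta)^2=\sum_j\|\mathbf g_j\|^2E_j\le\Id$.

\medskip
\textit{Proof of Proposition~\ref{prop:t1}:} Mollify $\omega$, add a small multiple of $\Id$, and normalize. By dominated convergence, it suffices to treat smooth $\omega$ with bounded derivatives and $\omega\ge\eta\Id$ for some $\eta>0$.

Put $\omega_t(\bz)=\E\omega(\bz+\sqrt{1-t}\,\bZ)$, and define $F_t$ in the same way. Evaluated along a standard Brownian motion at time $t\in[0,1]$, both are martingales. All integrands below are evaluated along this motion. It\^o's isometry and It\^o's formula give
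\begin{align}
 \E\tr\omega(\bZ)F(\bZ)-\E\tr\bar\omega F(\bZ)&=\int_0^1\sum_i\E\tr(\partial_i\omega_t\,\partial_iF_t)\,dt,\label{eq:cov}\\
 \Ent(\omega)&=\frac12\int_0^1\sum_i\E\,\|\partial_i\omega_t\|_{\omega_t}^2\,dt.\label{eq:ent}
\end{align}
Here $\|K\|_A^2$ is the second derivative of $\tr A\log A$ in the direction $K$. In an eigenbasis of $A$, with eigenvalues $a_j$, it equals $\sum_{j,k}|K_{jk}|^2/\ell(a_j,a_k)$, where $\ell$ is the logarithmic mean.

The logarithmic mean is at most the arithmetic mean. So the Cauchy--Schwarz inequality gives, for Hermitian $K$ and $N$,
\[
 |\tr KN|\le\|K\|_A\Big(\sum_{j,k}\ell(a_j,a_k)|N_{jk}|^2\Big)^{1/2}\le\|K\|_A\,(\tr AN^2)^{1/2}.
\]
Since the square is operator convex, $\sum_i(\partial_iF_t)^2\le\Id$. Hence $\sum_i\E\tr\omega_t(\partial_iF_t)^2\le\E\tr\omega_t=1$. Apply the last display inside \eqref{eq:cov}, then Cauchy--Schwarz over $t$, $i$ and the expectation. The claim follows from \eqref{eq:ent}.

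\section{}\label{app:gauss}

\textit{Proof of Theorem~\ref{thm:gauss}:} It suffices to treat the information model. We first prove an asymptotic statement:
\begin{equation}\label{eq:asym}
 \text{if $\Pno\to1$ along a sequence of blocklengths $n\to\infty$, then }D\le2(1-e^{-R}).
\end{equation}

Put $s=e^{-R}$, and let $\mathcal S$ be the shell $\{\bx:|\,\|\bx\|^2-n\,|\le n^{2/3}\}$. Its probability $p_n$ tends to one. Conditioned on $\bX\in\mathcal S$, the vector $\bX/s$ has the bounded density
\[
 f(\bz)=p_n^{-1}s^n\,e^{(1-s^2)\|\bz\|^2/2}\,\mathbf 1\{s\bz\in\mathcal S\}
\]
with respect to the standard Gaussian law. Put $\omega(\bz)=f(\bz)\rho_{s\bz}$. Then $\bar\omega=\E[\rho_\bX\mid\bX\in\mathcal S]$, which differs from $\E\rho_\bX$ by $o(1)$ in trace norm.

The quantity $\Ent(\omega)$ equals $\E f(\bZ)\log f(\bZ)$ plus the Holevo information conditioned on $\bX\in\mathcal S$. The latter is at most $nR/p_n$ by the chain rule. Since $\log s=-R$,
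\begin{equation}\label{eq:entb}
 \Ent(\omega)\le n\log s+\frac{n(1-s^2)}{2s^2}+nR+o(n)=\frac{n(1-s^2)}{2s^2}+o(n).
\end{equation}

For large $n$, define $r_0>0$ by $s^2r_0^2=n\big(sD+(1-s)^2\big)-n^{2/3}$. The identity
\[
 \|\bx-s\by\|^2=s\|\bx-\by\|^2+(1-s)\|\bx\|^2-s(1-s)\|\by\|^2
\]
shows that any $\bx,\by\in\mathcal S$ with $\|\bx/s-\by\|\le r_0$ are similar. Define the operator $0\le\Delta(\by)\le r_0\Id$ by
\[
 [\Delta(\by)\le r]=\bigcap_{r'>r}\operatorname{span}\big\{\supp\rho_\bx:\ \bx\in\mathcal S,\ \|\bx/s-\by\|\le r'\big\},\qquad0\le r<r_0 .
\]
It has three properties. By the triangle inequality, it satisfies the hypothesis of Proposition~\ref{prop:eik}. By construction, $\Delta(\bz)\omega(\bz)=0$ for all $\bz$. Finally, for $\by\in\mathcal S$, admissibility makes $T_\by$ vanish on $[\Delta(\by)\le r]$ for every $r<r_0$, so $\Delta(\by)\ge r_0T_\by$.

Propositions~\ref{prop:eik} and~\ref{prop:t1} now give
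\[
 r_0\big(\Pno-o(1)\big)\le\E\tr\bar\omega\,\Delta(\bY)\le\sqrt{2\Ent(\omega)} .
\]
With \eqref{eq:entb} and $n\to\infty$, this becomes $sD+(1-s)^2\le1-s^2$. That is $D\le2(1-s)$, which proves \eqref{eq:asym}.

Now fix one system of blocklength $n$ with $\Pno>0$, and let $0<\theta<\Pno$. Apply it independently to $k$ blocks, and answer $\mathtt{no}$ if more than $\theta k$ blocks do. Each such block has squared distance above $nD$, so the product system is $\theta D$-admissible. Its information is at most $knR$. By the law of large numbers, it answers $\mathtt{no}$ with probability tending to one as $k\to\infty$. So \eqref{eq:asym} gives $\theta D\le2(1-e^{-R})$. Letting $\theta$ increase to $\Pno$ proves the stated inequality.

It follows that $R^{\rm i}(D)\ge\log\frac2{2-D}$ for $0<D<2$. This is the classical rate \cite{ICW}, and \eqref{eq:order} completes the proof.

\section{}\label{app:mem}

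\textit{Proof of Theorem~\ref{thm:mem}:} By \eqref{eq:bin}, $R^{\rm q}(D)\le\log m$ for $D<1-1/m$. For the classical rate, take $\lambda=q\log2$ in \eqref{eq:class}. For every integer $0\le k\le q$,
\[
 e^{\psi_\lambda(k/q)}=\frac{2^q}{q}\big(k+(q-k)2^{-q}\big)2^{-k}\le\frac{2^q}{2q}\big(1+(q-1)2^{-q}\big).
\]
For $k\ge1$ this uses $k2^{-k}\le1/2$, and for $k=0$ it uses $q2^{-q}\le1/2$. Hence
\begin{equation}\label{eq:lin}
 R^{\rm c}(D)\ge\log q-\big(q(1-D)-1\big)\log2-(q-1)2^{-q}.
\end{equation}
Put $\kappa=q/m$. At $D=1-1/m$, the right side of \eqref{eq:lin} exceeds $\log m$ by
\[
 \log\kappa-(\kappa-1)\log2-(q-1)2^{-q}.
\]
For $q\ge7$ we have $4/3\le\kappa\le3/2$. The concave function $\log\kappa-(\kappa-1)\log2$ exceeds $0.056$ at both endpoints, whereas $(q-1)2^{-q}\le6/128<0.047$. The excess is therefore positive. By continuity of the right side of \eqref{eq:lin}, it stays positive for $D$ slightly below $1-1/m$.

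\medskip
\textit{Proof of Theorem~\ref{thm:exp}:} Take $v_x=x/\sqrt m$. Let $G_y$ be the projection onto the orthogonal complement of $\{u:u_j=s_{jk}u_k\text{ for all pairs of }y\}$. Then $v_x\in[G_y\le d(x,y)]$. The rank of $G_y$ is $m/4$, and $\E v_Xv_X^*=\Id/m$. So Proposition~\ref{prop:prod} gives $R^{\rm q}(D)\le\log m$ for $D<1/4$.

For a law $P'$ on $\{\pm1\}^m$, form a random query letter by drawing $X\sim P'$, choosing the pairs uniformly and independently of $X$, and setting $s_{jk}=X_jX_k$. Let $\nu(P')$ be the total variation distance between its law and $Q$. This letter has distance zero from $X$, and $d\le1$. Hence $C(P',Q)\le\nu(P')$. Also $\nu$ is convex.

We use the main technical theorem of \cite{GKKRW}, specialized to $m/4$ pairs. It provides an absolute constant $\gamma>0$ with the following property: if $1\le c\le\gamma\sqrt m$ and $P'$ is uniform on a set of at least $2^{m-c}$ points, then $\nu(P')\le1/16$.

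Let $m$ be large and put $c=\lfloor\gamma\sqrt m\rfloor$. Let $P'$ be any law, with divergence $K$ from the uniform one, and let $A=\{x:P'(x)>2^{c-1-m}\}$. The points outside $A$ contribute at least $-1/e$ to the divergence. Therefore
\[
 P'(A)\le\frac{K+1}{(c-1)\log2}.
\]
If $P'(A)\le1/2$, then $P'$ conditioned on the complement of $A$ has all its masses at most $2^{c-m}$. Such a law is a mixture of uniform laws on sets of size $2^{m-c}$, so $\nu(P')\le1/16+P'(A)$. If $P'(A)>1/2$, then $\nu(P')\le1<2P'(A)$. In both cases $\nu(P')\le1/16+2P'(A)$.

Apply this with $P'=P_{X|U}$, where $U$ comes from Theorem~\ref{thm:conv} and \eqref{eq:diag}. The average of $K$ is $I(X;U)\le R$. Every classical $\frac18$-admissible system of rate $R$ therefore satisfies
\[
 \frac18\Pno\le\frac1{16}+\frac{2(R+1)}{(c-1)\log2}.
\]
Letting $\Pno\to1$ gives $R^{\rm c}(1/8)\ge(c-1)(\log2)/32-1=\Omega(\sqrt m)$.

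\end{document}
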